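# A short proof that the Schur complement matrix in convex quadratic SDP has bounded condition number at a regular solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Toh, Tütüncü, and Todd proved that the Schur complement matrix of a convex quadratic semidefinite program has bounded condition number as the central path approaches its limit. They assume that the limit is strictly complementary and primal nondegenerate, and that the quadratic term is positive definite on the tangent space there. We obtain their theorem, under the same hypotheses, from a one-line operator identity and the continuity of matrix inversion. The proof also shows that the Schur complement matrix converges. As a supplement, we show that when the quadratic term is positive definite on a possibly larger subspace, strict complementarity can be dropped, and the central path can be replaced by any sequence converging to the solution in a wide neighborhood of the path.

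**Keywords:** quadratic semidefinite programming, central path, Nesterov-Todd scaling, Schur complement, condition number

**AMS subject classification:** 90C22, 90C25, 90C51, 65F35

## 1 Introduction

We work in the space $\mathcal S^n$ of real symmetric $n\times n$ matrices, with inner product $U\bullet V=\mathrm{Tr}(UV)$. A self-adjoint positive semidefinite operator $\mathcal Q$ on $\mathcal S^n$, a surjective linear map $\mathcal A:\mathcal S^n\to\mathbb R^m$, and data $b\in\mathbb R^m$, $C\in\mathcal S^n$ define the convex quadratic semidefinite program (QSDP)

$$\min_X\ \{\tfrac12X\bullet\mathcal Q(X)+C\bullet X\ :\ \mathcal A(X)=b,\ X\succeq0\}\tag{1}$$

and its dual

$$\max_{X,y,S}\ \{-\tfrac12X\bullet\mathcal Q(X)+b^Ty\ :\ \mathcal A^Ty-\mathcal Q(X)+S=C,\ S\succeq0\}.\tag{2}$$

For $U\in\mathcal S^n$ we use the two self-adjoint operators

$$(U\circledast U)(Y)=UYU,\qquad \mathcal L_U(Y)=\tfrac12(UY+YU).$$

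At an iterate with $X,S\succ0$, the Nesterov-Todd (NT) scaling matrix is the unique $W\succ0$ with $WSW=X$. The NT search direction is found by solving a linear system with the Schur complement matrix

$$M=\mathcal A\mathcal H^{-1}\mathcal A^T,\qquad\text{where}\quad \mathcal H=\mathcal Q+W^{-1}\circledast W^{-1}.\tag{3}$$

The condition number of $M$ governs the standard convergence bounds for iterative solvers of this system.

The operator $\mathcal H$ typically blows up near a solution. Nevertheless, Toh, Tütüncü, and Todd [10, Theorem 4.1 and Corollary 4.1] showed that $M$ and $M^{-1}$ stay bounded as the central path approaches a regular solution. By "regular" we mean that conditions (A1)–(A3) of Section 3 hold: strict complementarity, definiteness of $\mathcal Q$ on the tangent space, and primal nondegeneracy.

Our purpose is to give a simpler proof of that theorem. On the central path,

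$$\mathcal H^{-1}=\mathcal L_X(\mathcal Q\mathcal L_X+\mathcal L_S)^{-1}.$$

The path parameter does not appear on the right, and the operator in parentheses is still invertible at the solution. We can therefore pass to the limit directly, with no asymptotic estimates.

Section 2 reviews earlier work. Section 3 states the theorem and contains its entire proof, which uses only elementary linear algebra. Section 4, which is not needed for that proof, treats iterates off the central path and limits that are not strictly complementary. Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the induced norm of a matrix or operator, and $\|\cdot\|_F$ for the Frobenius norm. The superscript $T$ denotes an adjoint, $\mathcal I$ is the identity operator, and $\preceq$ compares self-adjoint operators through their quadratic forms.

## 2 Existing work

The only earlier proof of the theorem that we know is the original one in [10, Section 4.1]. It diagonalizes each pair $(X,S)$ along a sequence on the path and extracts a subsequence whose eigenbases converge. It then sorts the eigenvalues of $W^{-1}\circledast W^{-1}$ into three orders of magnitude, partitions $\mathcal H$ in the moving basis, and estimates the inverse of the resulting block operator. The bound along the whole path follows by contradiction. The proof below needs none of these steps. In related work, Toh [9] analyzed the asymptotic spectra of preconditioned augmented systems for QSDP.

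Our ingredients come from the study of the Alizadeh-Haeberly-Overton (AHO) direction. Identity (6) below is a form of the known fact that the NT and AHO directions agree on the central path; see [8] for their common framework. Our invertibility argument is modeled on the proof in [2] that the AHO Jacobian of a linear SDP is nonsingular at a strictly complementary, primal and dual nondegenerate solution. Yamashita and Yabe [11] proved such a result for nonlinear SDP, and Okuno [5] studied the nonlinear central path without nondegeneracy. For linear SDP with strict complementarity, Sturm and Zhang [7] proved that the derivatives of the central solutions with respect to $b$ converge. This is related to our limit because $M^{-1}=\partial y/\partial b$ on the path.

We invoke none of these results. Our observation is that the nonsingularity argument can be applied to $\mathcal Q\mathcal L_X+\mathcal L_S$ alone. This operator does not involve $\mathcal A$, so the argument takes a few lines, needs no nondegeneracy, and yields both halves of the theorem at once.

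## 3 Conditioning of $M$ on the central path

We keep the setting of [10]. Problems (1) and (2) are strictly feasible, and for $\nu>0$ the central point $(X_\nu,y_\nu,S_\nu)$ is the primal-dual feasible point with

$$X_\nu S_\nu=\nu I,\qquad X_\nu,S_\nu\succ0.$$

As in [10], the hypotheses concern the limit $(X_*,y_*,S_*)$ of these points as $\nu\downarrow0$. The proof uses only the displayed relations and $(X_\nu,S_\nu)\to(X_*,S_*)$, so it applies equally along any sequence $\nu_k\to0$ on which the points converge. Since $W_\nu=\sqrt\nu\,S_\nu^{-1}$, formula (3) becomes

$$M_\nu=\mathcal A\mathcal H_\nu^{-1}\mathcal A^T,\qquad \mathcal H_\nu=\mathcal Q+\nu^{-1}S_\nu\circledast S_\nu.\tag{4}$$

Because $X_*S_*=S_*X_*=0$, we can fix an orthonormal basis of $\mathbb R^n$ in which

$$X_*=\mathrm{Diag}(\lambda_1,\dots,\lambda_n),\qquad S_*=\mathrm{Diag}(\sigma_1,\dots,\sigma_n),\qquad\lambda_i,\sigma_i\ge0.$$

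Matrix entries refer to this basis. The tangent space at $X_*$ is

$$\mathcal T=\{Z\in\mathcal S^n:\ Z_{ij}=0\text{ whenever }\lambda_i=\lambda_j=0\}.$$

It consists of the matrices whose quadratic form vanishes on the null space of $X_*$, so it does not depend on the choice of basis. Let $\mathcal P:\mathcal T\to\mathcal S^n$ be the inclusion, so that $\mathcal P^T$ is the orthogonal projection onto $\mathcal T$. The hypotheses are as follows.

- **(A1)** Strict complementarity: $\lambda_i+\sigma_i>0$ for all $i$.
- **(A2)** The operator $\mathcal Q_{\mathcal T}=\mathcal P^T\mathcal Q\mathcal P$ is positive definite on $\mathcal T$.
- **(A3)** Primal nondegeneracy [1]: $\mathcal P^T\mathcal A^T$ is injective. That is, the projections of the constraint matrices onto $\mathcal T$ are linearly independent.

Under (A2), put

$$\mathcal G_*=\mathcal P\mathcal Q_{\mathcal T}^{-1}\mathcal P^T,\qquad M_*=\mathcal A\mathcal G_*\mathcal A^T,\tag{5}$$

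with $\mathcal G_*=0$ if $\mathcal T=\{0\}$. In [10], the matrices of $\mathcal P$ and $\mathcal Q_{\mathcal T}$ in an orthonormal basis of $\mathcal T$ are called $\mathcal P_{*,1}$ and $\widetilde{\mathcal Q}^*_{11}$. Our $M_*$ is therefore the matrix of the same name there, and the following statement contains [10, Theorem 4.1].

**Theorem 3.1** *Assume (A1) and (A2). Then $M_\nu$ converges to a matrix $M_0$ as $\nu\downarrow0$, and there are constants $c_1,c_2>0$ with the following properties.*

*(a) $\lim_{\nu\downarrow0}\|M_\nu\|\le\|M_*\|/c_1$.*

*(b) If (A3) also holds, then $\lim_{\nu\downarrow0}\|M_\nu^{-1}\|\le c_2\|M_*^{-1}\|<\infty$.*

**Proof.** If $XS=SX=\nu I$, then $S(XY+YX)S=\nu(YS+SY)$ for every $Y$. Hence (4) gives

$$\mathcal H_\nu\mathcal L_{X_\nu}=\mathcal Q\mathcal L_{X_\nu}+\mathcal L_{S_\nu}=:\mathcal J_\nu.\tag{6}$$

Clearly $\mathcal J_\nu\to\mathcal J_*:=\mathcal Q\mathcal L_{X_*}+\mathcal L_{S_*}$.

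We check that $\mathcal J_*$ is invertible. The operators $\mathcal L_{X_*}$ and $\mathcal L_{S_*}$ multiply the $(i,j)$ entry by $(\lambda_i+\lambda_j)/2$ and $(\sigma_i+\sigma_j)/2$, respectively. In particular, $\mathcal L_{X_*}$ has range $\mathcal T$. Suppose $\mathcal J_*(Y)=0$, and let $Z=\mathcal L_{X_*}(Y)\in\mathcal T$. Then

$$0=Z\bullet\mathcal J_*(Y)=Z\bullet\mathcal Q(Z)+\tfrac14\sum_{i,j}(\lambda_i+\lambda_j)(\sigma_i+\sigma_j)Y_{ij}^2\ \ge\ Z\bullet\mathcal Q(Z),$$

so $Z=0$ by (A2). Thus $\mathcal L_{X_*}(Y)=0$ and $\mathcal L_{S_*}(Y)=-\mathcal Q(Z)=0$, and (A1) gives $Y=0$.

By continuity of inversion,

$$\mathcal H_\nu^{-1}=\mathcal L_{X_\nu}\mathcal J_\nu^{-1}\ \longrightarrow\ \mathcal G_0:=\mathcal L_{X_*}\mathcal J_*^{-1},\qquad M_\nu\ \longrightarrow\ M_0:=\mathcal A\mathcal G_0\mathcal A^T.\tag{7}$$

The operator $\mathcal G_0$ has range $\mathcal T$, and it is self-adjoint and positive semidefinite because each $\mathcal H_\nu^{-1}$ is. So $\mathcal G_0$, like $\mathcal G_*$, is positive definite on $\mathcal T$ and zero on $\mathcal T^\perp$. It follows that $c_1\mathcal G_0\preceq\mathcal G_*\preceq c_2\mathcal G_0$ for some $c_1,c_2>0$, and hence

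$$c_1M_0\preceq M_*\preceq c_2M_0.\tag{8}$$

The first inequality gives (a). Under (A3) we have $M_*\succ0$ by (5), so the second inequality gives $M_0\succ0$ and (b). □

**Corollary 3.1** *Assume (A1) and (A2). If (A3) holds, the condition number of $M_\nu$ has a finite limit as $\nu\downarrow0$. If (A3) fails, then $\|M_\nu^{-1}\|\to\infty$.*

**Proof.** The first claim follows by multiplying the limits in (a) and (b). If (A3) fails, then $M_*$ is singular, and by (8) so is $M_0=\lim M_\nu$. □

**Remark 3.1** The limit and the constants can be made explicit. Let $\mathcal D\succeq0$ be the operator on $\mathcal T$ that multiplies the $(i,j)$ entry by $(\sigma_i+\sigma_j)/(\lambda_i+\lambda_j)$ whenever $\lambda_i+\lambda_j>0$. Its quadratic form is the curvature term familiar from second-order optimality conditions [6]. Then

$$\mathcal P^T\mathcal J_*=(\mathcal Q_{\mathcal T}+\mathcal D)\mathcal P^T\mathcal L_{X_*}.$$

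Multiplying on the right by $\mathcal J_*^{-1}$ and using $\mathcal G_0=\mathcal P\mathcal P^T\mathcal G_0$, we find

$$M_0=\mathcal A\mathcal P(\mathcal Q_{\mathcal T}+\mathcal D)^{-1}\mathcal P^T\mathcal A^T.$$

One may therefore take $c_1=1$ and $c_2=1+\|\mathcal D\|\,\|\mathcal Q_{\mathcal T}^{-1}\|$.

## 4 Conditioning of $M$ off the central path

Without (A1), the operator $\mathcal J_*$ is singular, and off the path (6) need not hold. In both cases the identity still supplies a useful inequality. Write $q=\|\mathcal Q\|$.

**Lemma 4.1** *Let $X,S\succ0$, and suppose the eigenvalues of $XS$ lie in $[\nu/\kappa,\nu]$, where $\nu>0$ and $\kappa\ge1$. Then the operators in (3) satisfy*

$$\mathcal H\succeq\mathcal Q+\nu^{-1}S\circledast S,\qquad M\succeq\frac{\mathcal A\mathcal L_X\mathcal A^T}{\|qX+\kappa S\|}.\tag{9}$$

**Proof.** Let $V=W^{1/2}SW^{1/2}=W^{-1/2}XW^{-1/2}$. Since $V^2$ is similar to $XS$, we have $V\preceq\sqrt\nu\,I\preceq\nu V^{-1}\preceq\kappa V$. Multiplying on both sides by $W^{-1/2}$ gives

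$$S\preceq\sqrt\nu\,W^{-1}\preceq\widehat S\preceq\kappa S,\qquad\text{where }\widehat S=\nu X^{-1}.$$

(Such comparisons are standard; see, for example, the proof of [3, Lemma 3.1].) If $0\preceq U\preceq U'$, then $U\circledast U\preceq U'\circledast U'$, because

$$\mathrm{Tr}(ZUZU)\le\mathrm{Tr}(ZUZU')\le\mathrm{Tr}(ZU'ZU')\qquad(Z\in\mathcal S^n).$$

This proves the first inequality in (9). It also gives

$$\mathcal H\ \preceq\ q\mathcal I+\nu^{-1}\widehat S\circledast\widehat S\ =\ \mathcal L_{qX+\widehat S}\,\mathcal L_X^{-1}\ \preceq\ \|qX+\kappa S\|\,\mathcal L_X^{-1}.$$

The equality is (6) for the pair $(X,\widehat S)$, with $q\mathcal I$ in place of $\mathcal Q$. For the last step, both factors act entrywise with positive multipliers in an eigenbasis of $X$, and the multipliers of the first are at most $\|qX+\widehat S\|\le\|qX+\kappa S\|$. Inverting proves the second inequality in (9). □

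Now let $X_k,S_k\succ0$ be any sequences converging to $X_*,S_*$ with $X_*S_*=0$, and let $M_k$ be given by (3). The iterates need not be feasible. Define $\mathcal T$ and (A3) as before, and set

$$\mathcal T'=\{Z\in\mathcal S^n:\ S_*ZS_*=0\}.$$

This space contains $\mathcal T$, and equals it under (A1). When $\mathcal Q$ is positive definite on $\mathcal T'$, define $M'_*$ by (5) with $\mathcal T'$ in place of $\mathcal T$. Part (a) below uses the usual compactness argument behind the Finsler-Debreu lemma [4].

**Theorem 4.1** *For such sequences the following hold.*

*(a) If $\mathcal Q$ is positive definite on $\mathcal T'$, then $\limsup_k\|M_k\|\le\|M'_*\|$.*

*(b) If (A3) holds and $\lambda_{\max}(X_kS_k)\le\kappa\,\lambda_{\min}(X_kS_k)$ for a fixed $\kappa$ and all $k$, then*

$$\limsup_k\|M_k^{-1}\|\le\|qX_*+\kappa S_*\|\ \|(\mathcal A\mathcal L_{X_*}\mathcal A^T)^{-1}\|<\infty.$$

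**Proof.** (a) We use the formula

$$\|M_k\|=\|\mathcal A\mathcal H_k^{-1/2}\|^2=\max_{\|Z\|_F=1}\frac{\|\mathcal A(Z)\|^2}{Z\bullet\mathcal H_k(Z)}.$$

The same formula on $\mathcal T'$ gives $\|\mathcal A(Z)\|^2\le\|M'_*\|\,Z\bullet\mathcal Q(Z)$ for all $Z\in\mathcal T'$.

Let $\ell=\limsup_k\|M_k\|$. We may assume $0<\ell\le\infty$. Pass to a subsequence along which $\|M_k\|\to\ell$ and maximizers $Z_k$ converge to some $Z$ with $\|Z\|_F=1$. With $\nu_k=\lambda_{\max}(X_kS_k)\to0$, Lemma 4.1 gives

$$Z_k\bullet\mathcal Q(Z_k)+\nu_k^{-1}\|S_k^{1/2}Z_kS_k^{1/2}\|_F^2\le\|\mathcal A(Z_k)\|^2/\|M_k\|.$$

The right side is bounded, so $S_*^{1/2}ZS_*^{1/2}=0$ and $Z\in\mathcal T'$. Dropping the second term and passing to the limit, we get

$$0<Z\bullet\mathcal Q(Z)\le\|\mathcal A(Z)\|^2/\ell\le\big(\|M'_*\|/\ell\big)\,Z\bullet\mathcal Q(Z).$$

Hence $\ell$ is finite and $\ell\le\|M'_*\|$.

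(b) The operator $\mathcal L_{X_*}$ is positive semidefinite with range $\mathcal T$, so (A3) gives $\mathcal A\mathcal L_{X_*}\mathcal A^T\succ0$. Invert the second inequality in (9) and let $k\to\infty$. □

For the diagonal constraints of the nearest correlation matrix problem, nondegeneracy is verified in [10, Proposition 4.2]. In that case Lemma 4.1 gives a bound at each iterate, with no reference to a limit.

**Proposition 4.1** *Let $\mathcal A(X)=\mathrm{diag}(X)$ and $\mathcal Q\succ0$. For $X,S\succ0$, let $\kappa=\lambda_{\max}(XS)/\lambda_{\min}(XS)$. Then*

$$\|M\|\,\|M^{-1}\|\le\frac{\|\mathcal Q^{-1}\|\ \|qX+\kappa S\|}{\min_iX_{ii}},$$

*where entries are taken in the standard basis.*

**Proof.** Since $\mathcal H\succeq\mathcal Q$ and $\mathcal A\mathcal A^T=I$, we have $\|M\|\le\|\mathcal Q^{-1}\|$. Moreover,

$$y^T\mathcal A\mathcal L_X\mathcal A^Ty=\mathrm{Tr}\big(X\,\mathrm{Diag}(y)^2\big)=\sum_iX_{ii}y_i^2.$$

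So (9) gives $\lambda_{\min}(M)\ge\min_iX_{ii}/\|qX+\kappa S\|$. □

## 5 Conclusions and future research

Under (A1) and (A2), the operator $\mathcal H^{-1}$ agrees on the central path with a rational function of $(X,S)$ that is continuous at the solution. The conditioning theorem of [10] follows by evaluating that function there. Under the hypotheses of Theorem 4.1, the bounds persist off the path and without strict complementarity. We have not addressed whether $M_\nu$ still converges along the central path when strict complementarity fails.
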